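\documentclass[a4paper,11pt]{article}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\eps}{\varepsilon}
\newcommand{\alpham}{\alpha^\ominus}
\newcommand{\alphap}{\alpha^\oplus}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}

\begin{document}

\title{A Short Proof of the Maximum Norm Estimate \\
       for Random Neumann Fourier Series}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider cosine sums on the unit interval with independent standard
Gaussian coefficients and wave numbers in a band of order~$1/\eps$, as they
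arise in spinodal decomposition. Bl\"omker, Wacker, and Wanner proved that for
all $\delta>0$ and $q>1$ the ratio of the maximum norm and the $L^2$-norm of
such a sum is at most~$\eps^{-\delta}$ with probability $1-O(\eps^q)$. We give
a short self-contained proof with an explicit constant. It consists of
applying the fundamental theorem of calculus to the hyperbolic cosine of the
normalized sum, and averaging over the signs of the coefficients. The same
computation recovers the classical bound of order~$\sqrt{\log\eps^{-1}}$. It
remains valid for almost surely nonzero coefficient vectors whose law is
invariant under sign changes, and on cubes of any fixed dimension.
\end{abstract}

\tableofcontents

\section{Introduction}

A sum of many oscillating functions is large at a point only if most of its
terms have the same sign there, and random coefficients make this unlikely.
Quantitative versions of this principle go back to Salem and
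Zygmund~\cite{salem:zygmund}, and they have since found uses well beyond
Fourier analysis.

One of these concerns phase separation in alloys, as described by the
Cahn-Hilliard-Cook equation~\cite{cahn:hilliard,cook}
\[
  \partial_t v = -\Delta\left(\eps^2\Delta v + v - v^3\right) + \partial_t W
\]
with Neumann boundary conditions, a small parameter~$\eps>0$, and a noise
term~$\partial_t W$. In the absence of noise, solutions which start near the
homogeneous state follow the linearized dynamics for a surprisingly long
time~\cite{sander:wanner}. Wanner~\cite{wanner} traced this to the fact that,
on suitable domains, most superpositions of the strongly unstable modes have a
maximum norm not much larger than their $L^2$-norm.

With the stochastic equation in mind, Bl\"omker, Wacker, and Wanner~\cite{bww}
studied the sum~$f$ of these modes on the interval~$[0,1]$ with independent
standard Gaussian coefficients. Their main result on this
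sum~\cite[Theorem~6]{bww} says that for all $\delta>0$ and $q>1$ one has
\begin{equation} \label{eq:goal}
  \P\left( \|f\|_{L^\infty(0,1)} \le \eps^{-\delta}\|f\|_{L^2(0,1)} \right)
  \ge 1 - C\eps^q \; ,
\end{equation}
with~$C$ independent of~$\eps$. They bound high moments of the maximum norm
through fractional Sobolev spaces, and they control the $L^2$-norm from below
by means of the chi-squared density and Stirling's formula. They also
establish a logarithmic bound for a simplified model of the extreme values.

Estimates of this kind can be reached along several other routes, all of which
lead to the order~$\sqrt{\log\eps^{-1}}$. Salem and Zygmund~\cite{salem:zygmund}
use Bernstein's inequality to find an interval on which a trigonometric
polynomial is comparable to its maximum, and then integrate an exponential
moment over it; see also Kahane~\cite{kahane}. Weber~\cite{weber} and Cohen
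and Cuny~\cite{cohen:cuny} obtain self-normalized bounds for independent
symmetric coefficients. The latter authors point out that a crude derivative
bound can replace Bernstein's inequality in the construction of the interval.
A familiar variant uses a fine grid and a union bound instead. Ling, Geng, Li,
and Wang~\cite{ling:etal} give a short treatment of the expected norm ratio of
Gaussian trigonometric polynomials, based on Nikolskii's inequality, high
Gaussian moments, and polar coordinates. For random waves on manifolds, Burq
and Lebeau~\cite{burq:lebeau} use concentration of measure, and Canzani and
Hanin~\cite{canzani:hanin} use Dudley's entropy bound.

The present paper shows that the passage from single points to the maximum
needs none of these devices. Let $u=f/\|f\|_{L^2(0,1)}$ and $w=\cosh u$. The
triangle inequality gives $|u'|\le\eps^{-2}$, hence $|w'|\le\eps^{-2}w$, and a
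positive function with this property is bounded by $1+\eps^{-2}$ times its
integral. Averaging over the signs of the coefficients gives $\E\,w(x)\le e$.
Therefore
\[
  \E\cosh\|u\|_{L^\infty(0,1)}
  \;\le\; \left(1+\eps^{-2}\right)\int_0^1\E\,w(x)\,dx
  \;\le\; e\left(1+\eps^{-2}\right) \; ,
\]
and Markov's inequality yields~(\ref{eq:goal}). This is the entire argument.
It involves no interval or grid, no inequality of Bernstein or Nikolskii type,
and no separate estimate of the $L^2$-norm. The same moment serves for
all~$\delta$ and~$q$.

We claim a simpler proof, not a new order of growth. The closest earlier works
are~\cite{salem:zygmund}, to which we owe the use of exponential moments,
and~\cite{cohen:cuny}, which shares with our proof the crude derivative bound
and the conditioning on the magnitudes of the coefficients. The sign average
is the computation behind Hoeffding's inequality~\cite{hoeffding}. Bounding a
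function by its integral plus its variation is classical as well, and is known
for instance from Gallagher's proof of the large sieve~\cite{gallagher}. Our
contribution is to apply this last bound to~$\cosh u$, where the variation is
absorbed by the integral, so that the localization step disappears. We are not
aware of an earlier use of this shortcut for the problem at hand.

Section~\ref{sec:main} contains the setting and the complete proof
of~(\ref{eq:goal}). In Section~\ref{sec:ext}, which is not needed for that
proof, we use the same computation for non-Gaussian coefficients, logarithmic
bounds, and cubes in higher dimensions.

\section{Exponential Moments and the Norm Ratio}
\label{sec:main}

\subsection{Cosine Sums and Their Normalization}

We work in the setting of~\cite[Definition~1]{bww}. On~$[0,1]$, the
linearization of the Cahn-Hilliard equation at $v=0$ has the orthonormal
eigenfunctions $e_k(x)=\sqrt2\cos(k\pi x)$, with eigenvalues
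$k^2\pi^2-\eps^2k^4\pi^4$. One keeps the modes whose eigenvalue is at
least~$\gamma/(4\eps^2)$.

\begin{definition} \label{def:f}
For $\gamma\in(0,1)$ and $\eps>0$ let
\[
  \Lambda=\left\{k\in\N \;:\; \frac{\alpham}{\eps}\le k\le\frac{\alphap}{\eps}\right\},
  \qquad\mbox{where}\qquad
  \alpha^{\oplus,\ominus}=\sqrt{\frac{1\pm\sqrt{1-\gamma}}{2\pi^2}} \; .
\]
With independent standard normal random variables~$c_k$, the associated
{\em random Fourier cosine sum\/} is $f=\sum_{k\in\Lambda}c_ke_k$.
\end{definition}

If~$\Lambda$ is empty, then $f=0$ and~(\ref{eq:goal}) is trivial. We therefore
assume from now on that $\Lambda\ne\emptyset$, which forces $\eps<1$. Since the
functions~$e_k$ are orthonormal, we can almost surely write
\[
  u=\frac{f}{\|f\|_{L^2(0,1)}}=\sum_{k\in\Lambda}a_ke_k \; ,
  \qquad\mbox{where}\qquad
  a_k=\frac{c_k}{\big(\sum_{j\in\Lambda}c_j^2\big)^{1/2}}
  \quad\mbox{and}\quad
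  \sum_{k\in\Lambda}a_k^2=1 \; .
\]
The norm ratio to be estimated is $R=\|u\|_{L^\infty(0,1)}$. The following
rough bound is all we need to know about the regularity of~$u$.

\begin{observation}[Worst-Case Slope] \label{obs:slope}
Because of $\alphap<1/\pi$, every $k\in\Lambda$ satisfies $k\pi\le1/\eps$, and
$|\Lambda|\le1/(\pi\eps)$. Together with $|a_k|\le1$ this gives
\[
  |u'(x)|\le\sum_{k\in\Lambda}\sqrt2\,k\pi
  \le\frac{\sqrt2}{\pi\eps^2}\le\eps^{-2}
  \qquad\mbox{for all }x\in[0,1] \; .
\]
\end{observation}

\subsection{A Bound on the Exponential Moments}

The central estimate contains a parameter~$\theta$. Only the value $\theta=1$
is used in the proof of~(\ref{eq:goal}).

\begin{theorem} \label{thm:moment}
Let~$f$ be as in Definition~\ref{def:f}, with $\Lambda\ne\emptyset$. Then for
every $\theta>0$ its norm ratio satisfies
\[
  \E\cosh(\theta R)\le\left(1+\theta\eps^{-2}\right)e^{\theta^2} \; .
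\]
\end{theorem}

We first record the tail bound which this implies.

\begin{corollary} \label{cor:tail}
Under the same assumptions, $\P(R\ge t)\le11\,\eps^{-2}e^{-t}$ for all $t>0$.
\end{corollary}

\begin{proof}
Take $\theta=1$. Markov's inequality and $\cosh t\ge e^t/2$ bound the
probability by $2e(1+\eps^{-2})e^{-t}\le4e\,\eps^{-2}e^{-t}$, and $4e<11$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moment}]
Let $w=\cosh(\theta u)$. Observation~\ref{obs:slope} and $|\sinh|\le\cosh$
imply $|w'|\le\theta\eps^{-2}w$. By the fundamental theorem of calculus,
\begin{equation} \label{eq:calculus}
  \cosh(\theta R)=\max_{[0,1]}w
  \le\min_{[0,1]}w+\int_0^1|w'|\,dx
  \le\left(1+\theta\eps^{-2}\right)\int_0^1w\,dx \; .
\end{equation}
Now fix~$x$ and set $b_k=\theta a_ke_k(x)$, so that $\sum_k b_k^2\le2\theta^2$.
The law of the vector~$(b_k)$ does not change if its entries are multiplied by
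independent uniform signs $s_k=\pm1$ which are independent of the
coefficients. Averaging over these signs first, we find
\begin{equation} \label{eq:signs}
  \E\,w(x)=\E\cosh\Big(\sum_{k\in\Lambda}s_kb_k\Big)
  =\E\prod_{k\in\Lambda}\cosh b_k
  \le\E\prod_{k\in\Lambda}e^{b_k^2/2}\le e^{\theta^2} \; .
\end{equation}
Here we used that $e^{\pm s_kb_k}$ has the sign average~$\cosh b_k$, and that
$\cosh y\le e^{y^2/2}$ because $(2n)!\ge2^nn!$. It remains to take expectations
in~(\ref{eq:calculus}) and to insert~(\ref{eq:signs}) under the integral.
\end{proof}

\subsection{The Maximum Norm Estimate}

We arrive at~\cite[Theorem~6]{bww}, with a constant which is explicit and does
not depend on~$\gamma$.

\begin{theorem} \label{thm:main}
Let~$f$ be as in Definition~\ref{def:f}, let $\delta>0$ and $q>1$, and set
$n=\lceil(q+2)/\delta\rceil$. Then for every $\eps>0$ we have
\[
  \P\left(\|f\|_{L^\infty(0,1)}\le\eps^{-\delta}\|f\|_{L^2(0,1)}\right)
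  \ge1-11\,n!\,\eps^q \; .
\]
\end{theorem}

\begin{proof}
As noted above, we may assume $\Lambda\ne\emptyset$ and $\eps<1$.
Corollary~\ref{cor:tail} with $t=\eps^{-\delta}$, together with
$e^{-t}\le n!\,t^{-n}$, gives
$\P(R\ge\eps^{-\delta})\le11\,n!\,\eps^{n\delta-2}\le11\,n!\,\eps^q$.
\end{proof}

\section{Refinements and Extensions}
\label{sec:ext}

\subsection{The Role of the Signs}

The distribution of the coefficients entered only through the first equality
in~(\ref{eq:signs}). Call a random vector~$(c_k)_{k\in\Lambda}$
{\em sign-symmetric\/} if it is almost surely nonzero and has the same law
as~$(s_kc_k)_{k\in\Lambda}$ for every fixed choice of signs~$s_k$.

\begin{remark} \label{rem:signs}
The results of Section~\ref{sec:main} hold for all sign-symmetric coefficients,
with the same proofs and constants. This includes independent centered
Gaussians with arbitrary variances, not all zero. If the covariance of the
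noise is diagonal in the basis~$(e_k)$, as in~\cite{bww}, and does not vanish
on all modes in~$\Lambda$, then the results apply directly to the projection
of the stochastic convolution onto these modes, at each fixed positive time.
We make no claim about the supremum over time.
\end{remark}

\subsection{Logarithmic Growth of the Norm Ratio}

The introduction of~\cite{bww} announces a bound of order~$\log\eps^{-1}$, which
is derived in Section~4.3 of that paper for the simplified model. For the
sum~$f$ itself, Corollary~\ref{cor:tail} already gives
$\P(R\ge3\log\eps^{-1})\le11\eps$. A better choice of~$\theta$ produces the
Salem-Zygmund order.

\begin{theorem} \label{thm:log}
Let~$f$ be as in Definition~\ref{def:f}, with $\Lambda\ne\emptyset$. Then for
every $q>0$ we have
\[
  \P\left(R\ge2\sqrt{(q+3)\log\eps^{-1}}\right)
  \le\left(2+2\sqrt{q+3}\right)\eps^q \; .
\]
In particular, $\P(R<C\log\eps^{-1})\to1$ as $\eps\to0$ for all fixed $C>0$
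and $\gamma\in(0,1)$.
\end{theorem}

\begin{proof}
For $t>0$, Markov's inequality and Theorem~\ref{thm:moment} with $\theta=t/2$
yield
\[
  \P(R\ge t)\le2e^{-\theta t}\,\E\cosh(\theta R)
  \le\left(2+t\eps^{-2}\right)e^{-t^2/4} \; .
\]
For $t=2\sqrt{(q+3)\log\eps^{-1}}$ one has $e^{-t^2/4}=\eps^{q+3}$ and
$t\le2\sqrt{q+3}\,\eps^{-1}$, which proves the estimate. The last assertion
follows since $\sqrt{\log\eps^{-1}}=o(\log\eps^{-1})$, and since~$\Lambda$ is
nonempty for small~$\eps$.
\end{proof}

\begin{remark}
In the simplified model of~\cite[Section~4.2]{bww}, the norm ratio is by
definition the largest absolute value of a family of standard normal random
variables, and there are at most~$1/\eps$ of them. By a union bound, it is at
least $C\log\eps^{-1}$ with probability at most
$2\eps^{-1}\exp(-C^2(\log\eps^{-1})^2/2)$. This tends to zero for every $C>0$,
which is the statement proved for the model in~\cite{bww}.
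\end{remark}

\subsection{Cubes in Higher Dimensions}

On the cube $G=[0,1]^d$ one can use~(\ref{eq:calculus}) in one variable at a
time. Set $e_0=1$, and for $k\in\N_0^d$ let
$e_k(x)=e_{k_1}(x_1)\cdots e_{k_d}(x_d)$. These are the orthonormal Neumann
eigenfunctions of~$G$. The following result covers in particular the annular
index sets of~\cite[Section~4.4]{bww}.

\begin{theorem} \label{thm:cube}
Let $0<\eps<1$, and let $\Lambda\subset\N_0^d$ be a nonempty set such that
$k_j\pi\le1/\eps$ for all $k\in\Lambda$ and all~$j$. Let
$f=\sum_{k\in\Lambda}c_ke_k$ have sign-symmetric coefficients, and set
$R=\|f\|_{L^\infty(G)}/\|f\|_{L^2(G)}$. Then for all $\delta,q>0$ there is a
constant~$C$, depending only on~$d$, $\delta$, and~$q$, such that
\[
  \P\left(R\ge\eps^{-\delta}\right)\le C\eps^q
  \qquad\mbox{and}\qquad
  \P\left(R\ge K\sqrt{\log\eps^{-1}}\right)\le C\eps^q \; ,
\]
where $K=\sqrt{2^{d+1}(q+d(d+2))}$.
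\end{theorem}

\begin{proof}
Define $u=f/\|f\|_{L^2(G)}$ and $w=\cosh(\theta u)$ as before. We have
$|e_k|\le2^{d/2}$ and $|\partial_je_k|\le2^{d/2}/\eps$, as well as
$|\Lambda|\le(2/\eps)^d$. Hence $|\partial_ju|\le L:=3^d\eps^{-d-1}$ and
$|\partial_jw|\le\theta Lw$. As in~(\ref{eq:calculus}), each value of~$w$ is at
most $1+\theta L$ times the integral of~$w$ over the $j$-th variable, with the
other variables held fixed. Using this for $j=1,\ldots,d$ in turn gives
$\max_Gw\le(1+\theta L)^d\int_Gw\,dx$. In~(\ref{eq:signs}) we now have
$\sum_kb_k^2\le2^d\theta^2$, and Markov's inequality leads to
\[
  \P(R\ge t)\le2(1+\theta L)^d\exp\left(2^{d-1}\theta^2-\theta t\right)
  \qquad\mbox{for all }t,\theta>0 \; .
\]
For the first estimate take $\theta=1$ and $t=\eps^{-\delta}$, and use
$e^{-t}\le n!\,t^{-n}$ with $n=\lceil(q+d(d+1))/\delta\rceil$. For the second
take $t=K\sqrt{\log\eps^{-1}}$ and $\theta=2^{-d}t\le K/\eps$. Then the
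exponential equals~$\eps^{q+d(d+2)}$, while
$(1+\theta L)^d\le(1+3^dK)^d\eps^{-d(d+2)}$.
\end{proof}

The proof uses the product structure of the cube and the uniform boundedness
of its eigenfunctions. General domains are not treated here.

\end{document}
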